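# The Price of Pacing in Non-Stationary Multi-Armed Bandits with Constrained Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-stationary bandit learner that may observe only $B$ of its $T$ rewards must decide when to ask for them. The existing approach aims at the linear pace $tB/T$, which costs nothing in the worst case. We determine what it costs when the arms are only sometimes close. For every variation budget $V_T\ge1$, every profile of reward gaps, and a general class of limits on query frequency, we find the minimax dynamic regret up to logarithmic factors. One algorithm attains it without knowing the variation or the gaps. As a consequence, with $K$ arms, the largest factor that a learner loses by never running ahead of the linear pace is
$$\tilde\Theta\left(\min\left\{\Big(\frac{B}{KV_T}\Big)^{2/5},\ \frac{T^{3/10}}{B^{1/5}(KV_T)^{1/10}},\ \Big(\frac TB\Big)^{1/2}\right\}\right).$$
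Under a linear margin condition with $K,V_T=\Theta(1)$, a budget of $T^{3/4}$ well-timed queries achieves the full-feedback regret $\tilde\Theta(\sqrt T)$. A paced learner needs $\tilde\Omega(T)$ queries to do the same.

## 1 Introduction

In a non-stationary multi-armed bandit, the mean rewards drift and the learner competes with the best arm of each round. If the total drift is at most $V_T$, the optimal dynamic regret is of order $(KV_T)^{1/3}T^{2/3}$ [2]. This rate can be reached, up to logarithms, without knowing $V_T$ [4, 5].

When rewards come from users or annotators, each observation has to be requested. Li and Li [1] model this with a budget of $B$ queries and obtain the rate $T(KV_T/B)^{1/3}$. Their algorithm HyQue has an on-demand component, which adds queries when spending falls behind the line $tB/T$. That rule responds to the query counter. Yet the need for feedback depends on the arms: a clear winner is cheap to monitor, while a near-tie is expensive. A learner might gain by spending ahead of schedule during near-ties, at the risk of having too little left for later ones. The worst-case rate cannot detect this trade-off, because its hard instances are near-ties throughout. Our first question is:

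> *How much regret does a learner lose by keeping to the linear pace, and how far ahead must it be allowed to run to avoid the loss?*

Spending ahead seems to require foresight. The learner does not know how many near-ties remain or how fast the means move, and it can discover a near-tie only by querying. This raises a second question:

> *Can a prior-free algorithm time its queries as well as one that knows the variation budget and the distribution of the gaps?*

| Paper | Feedback | $V_T$ | Instances | Regret divided by $T$ |
|---|---|---|---|---|
| Besbes et al. [2] | Every round | Known | Worst case | $y^{1/3}$ |
| Wei and Luo [5] | Every round | Unknown | Worst case | $y^{1/3}$ |
| Li and Li [1] | $B=\omega(T^{3/4})$ | Unknown, $\le\sqrt B/K$ | Worst case | $x^{1/3}$ |
| **This work** | $B$ queries, paced | Unknown | Margin $\alpha$ | $x^{\frac{1+\alpha}{3+\alpha}}+\sqrt y$ |
| **This work** | $B$ queries, freely timed | Unknown | Margin $\alpha$ | $x^{\frac{1+\alpha}{3}}+y^{\frac{1+\alpha}{3+\alpha}}+\sqrt y$ |

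*Table 1: Rates up to logarithmic factors, where $x=KV_T/B$, $y=KV_T/T$, $1\le V_T\le B/K$ and $\alpha\in[0,2]$. The last two rows are special cases of our matching upper and lower bounds. The worst case is $\alpha=0$.*

We answer both questions.

- **Minimax regret for every gap profile.** We describe an instance by how often $\kappa$ arms lie within $\varepsilon$ of the best, and a feedback constraint by how many queries it permits in a window of each length. One formula gives the minimax regret for all such profiles and constraints (Theorems 4.1 and 5.1).

- **A prior-free algorithm.** TierQue attains this formula on every instance. It keeps a separate query account for each level of difficulty, and each account is paced by its own clock. To our knowledge, this profile-dependent guarantee is new even when $B=T$.

- **The price of pacing.** We determine the largest ratio between paced and freely timed regret for each $B$ (Theorem 6.1). It peaks at $(T/(KV_T))^{1/5}$. Under a margin condition, we also give the full trade-off between regret and the number of queries that may be borrowed (Theorem 6.2). Saving unused queries for later does not recover the loss.

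## 2 Model and Problem Formulation

**Bandits with constrained feedback.** We use the model of [1], with $2\le K\le T$. The rewards $R_t^k\in[0,1]$ are independent, and their laws, with means $\mu_t^k$, are fixed in advance. In round $t$ the learner chooses an arm $k_t$ and decides whether to query. It sees $R_t^{k_t}$ only if it queries. With $\mu_t^*=\max_k\mu_t^k$, the variation and the dynamic regret are
$$V(\mu)=\sum_{t<T}\max_k|\mu_{t+1}^k-\mu_t^k|,\qquad \mathcal R_T(\mathcal A,\mu)=\mathbb E\sum_{t=1}^T(\mu_t^*-\mu_t^{k_t}).$$
Throughout, we set
$$J=\lceil\log_2T\rceil,\qquad \Lambda=J\lfloor\log_2K\rfloor,\qquad \lambda=4\ln(2T).$$
A tilde hides powers of $\log T$, and $\asymp$ hides universal constants.

**Query caps and pacing.** A *cap* is a non-decreasing function $\beta:[T]\to[2\Lambda,\infty)$ such that $\beta(\ell)/\ell$ is non-increasing. An algorithm *obeys* $\beta$ if, on every run, any $\ell$ consecutive rounds contain at most $\beta(\ell)$ queries. The constraint of [1] is $\beta\equiv B$. Other caps express simultaneous daily, weekly and yearly limits.

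An algorithm is *$C$-paced* if, for every $t$, its first $t$ rounds contain at most
$$\beta_C(t)=\min\{B,\ C+tB/T\}$$
queries. Such an algorithm may save without limit, but it may borrow at most $C$ queries. For $2\Lambda\le C\le B$ the function $\beta_C$ is a cap, and obeying it implies being $C$-paced. The choice $C=B$ leaves the timing free.

**Gap profiles.** Let $\Delta_t^k=\min\{1/4,\ \mu_t^*-\mu_t^k\}$. For $\varepsilon\in(0,1/4]$ and $\kappa\in\{2,\dots,K\}$, define
$$M_\mu(\varepsilon,\kappa)=\#\{t:\text{at least }\kappa\text{ arms have }\Delta_t^k\le\varepsilon\}.$$
A *profile* is any function $M(\varepsilon,\kappa)\in\{0,\dots,T\}$ that is non-decreasing in $\varepsilon$, non-increasing in $\kappa$, and equal to $T$ at $\varepsilon=1/4$. We study the classes
$$\mathcal V(V,M)=\{\mu:\ V(\mu)\le V,\ M_\mu\le M\}.$$
The class in [1] is the case $M\equiv T$. A profile counts the close rounds but does not say where they occur.

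**Complexity measure.** Put $S_\varepsilon=1+V/\varepsilon$ and
$$\phi(\varepsilon,\kappa,m)=\min\left\{\varepsilon m,\ \ \frac{\kappa S_\varepsilon m}{\varepsilon\,\beta(m)}+\sqrt{\kappa S_\varepsilon m}\right\},$$
with $\phi=0$ when $m=0$. Our bounds are stated in terms of
$$\Phi_\beta(V,M)=\sup_{0<\varepsilon\le1/4,\ 2\le\kappa\le K}\phi\big(\varepsilon,\kappa,M(\varepsilon,\kappa)\big).$$
Consider $m$ rounds in which $\kappa$ arms are $\varepsilon$-close. The first term of $\phi$ is the cost of not distinguishing these arms. The second is the cost of tracking them with only $\beta(m)$ queries. The third arises because an inferior arm must be played in order to be observed. The function $\Phi_\beta$ is non-decreasing in $V$ and $M$, and it is at least $1/2$.

## 3 Prior-free Algorithm under a Query Cap

### 3.1 Motivation and Challenges

- **Unknown demand.** If the number $m$ of close rounds were known, we would query them at rate $\beta(m)/m$. We instead allow a rate of about $\beta(s)/s$ in the $s$-th such round. Since $\sum_{s\le T}1/s$ is logarithmic, so is the cost of not knowing $m$.

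- **Costly exploration.** When queries are plentiful, spending all of them on inferior arms causes too much regret. We start change tests at random, at a rate that grows with the number of changes already detected. This device comes from AdSwitch [3].

- **Misjudged difficulty.** The learner's view of which rounds are close may be outdated. An error at a coarse precision can make a fine precision spend its allowance on easy rounds. The analysis must show that such errors do not compound.

### 3.2 TierQue Algorithm

**Overview.** TierQue (tiered query allocation) maintains nested sets $[K]=A_1\supseteq\dots\supseteq A_d$. Level $j$ has precision and sample size
$$\varepsilon_j=2^{-j},\qquad n_j=\lceil32\lambda/\varepsilon_j^2\rceil .$$
A level with $j\le J$ and $|A_j|\ge2$ is a *monitor*. It stores a *reference* $r_j$, an estimate of the means on $A_j$ that is initially blank. It checks this reference with *probes*, each of which collects $n_j$ fresh samples of every arm in $A_j$.

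A monitor uses the *account* $a=(j,\kappa)$, where $\kappa$ is the power of two with $\kappa\le|A_j|<2\kappa$. There are $\Lambda$ accounts. Each has a clock $s_a$ and an update counter $u_a$, and neither is ever reset. Define
$$f(s)=\min\Big\{1,\frac{\beta(s)}{2\Lambda\lambda s}\Big\},\qquad F(s)=\sum_{i\le s}f(i).$$
A clock value $s$ is a *slot* if $\lfloor F(s)\rfloor>\lfloor F(s-1)\rfloor$. An account may query only at slots.

#### 3.2.1 The Tick Subroutine

**Algorithm 1: Tick($j$)**

1. Let $a=(j,\kappa)$ be the account of level $j$. Increase $s_a$ by one.
2. If level $j$ has no open probe, open one with probability $\min\{1,\ \varepsilon_j\sqrt{u_a/(\kappa s_a)}\}$.
3. If no probe is open, or if $s_a$ is not a slot, return.
4. Play and query the probe's next arm, cycling through $A_j$. If some arm of $A_j$ still has fewer than $n_j$ samples in this probe, return.
5. Close the probe, which is now *complete*. Let $\hat\mu$ be its vector of empirical means.
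6. If $r_j$ is blank or $\max_{k\in A_j}|\hat\mu^k-r_j^k|>\varepsilon_j/2$, perform an *update*:
   - Set $r_j\leftarrow\hat\mu$ and increase $u_a$ by one.
   - Discard all levels $i>j$, together with their open probes.
   - Create level $j+1$ with a blank reference and $A_{j+1}=\{k\in A_j:\ r_j^k\ge\max_{k'\in A_j}r_j^{k'}-2\varepsilon_j\}$. Set $d\leftarrow j+1$.

#### 3.2.2 The TierQue Framework

**Algorithm 2: TierQue**, with inputs $K$, $T$ and $\beta$

1. Set $d=1$ and $A_1=[K]$, with $r_1$ blank. Set $s_a=0$ and $u_a=1$ for every account.
2. In each round, call Tick($j$) for the monitors in increasing order of $j$. End the round as soon as a call that made a query returns.
3. If no call made a query, play the lowest-indexed arm of $A_d$ without querying.

Coarse levels have priority, and they never use the samples or decisions of finer levels. When a coarse level identifies a clear winner, no finer monitor exists, so the clocks of the finer accounts stop.

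## 4 Main Theoretical Result

**Theorem 4.1.** *For every cap $\beta$, TierQue obeys $\beta$. On every instance $\mu$, with probability at least $1-1/T$ and also in expectation,*
$$\sum_{t=1}^T(\mu_t^*-\mu_t^{k_t})\le c\,\Lambda^2\lambda^2\ \Phi_\beta\big(V(\mu),M_\mu\big),$$
*where $c$ is a universal constant.*

The algorithm knows neither $V(\mu)$ nor $M_\mu$. By monotonicity, its regret is $\tilde{\mathcal O}(\Phi_\beta(V,M))$ on all classes $\mathcal V(V,M)$ simultaneously. Theorem 5.1 shows that this is optimal on every class with $V\ge1$.

**Remark 4.2.** For $M\equiv T$, the bound depends on the cap only through $B=\beta(T)$. This is why pacing is free in the worst case. For $B\le T$ the bound becomes $\tilde{\mathcal O}(T(KV/B)^{1/3}+T\sqrt{K/B})$. When $V\ge1$, this is the rate of [1], without the conditions $B=\omega(T^{3/4})$ and $V\le\sqrt B/K$.

### 4.1 Proof Sketch

The proof rests on three lemmas, all proved in Appendix B.

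#### 4.1.1 Feasibility of TierQue

**Lemma 4.3.** *On every run, any $\ell$ consecutive rounds contain at most $\beta(\ell)$ queries.*

This follows from the placement of the slots alone.

#### 4.1.2 Regret Decomposition

A tick of level $j$ in round $t$ is *accurate* if, when it starts, $r_j$ is not blank and $|r_j^k-\mu_t^k|\le\varepsilon_j$ for all $k\in A_j$. A tick is *bad* if it is inaccurate or makes a query. For an account $a=(j,\kappa)$, let $\tau_a$ be its final clock value, and let
$$m_a=M_\mu(\min\{8\varepsilon_j,1/4\},\kappa).$$

**Lemma 4.4.** *Suppose that on some run every account with $\tau_a\ge1$ has at most $g_a(\tau_a)$ bad ticks. Here $g_a:[T]\to(0,\infty)$ is non-decreasing and $g_a(\tau)/\tau$ is non-increasing. Then, on that run,*
$$\sum_t(\mu_t^*-\mu_t^{k_t})\le4+32\sum_{a=(j,\kappa):\ m_a\ge1}\varepsilon_j\min\{m_a,\ g_a(m_a)\}.$$

The lemma replaces the number $\tau_a$ of rounds that the algorithm treated as close by the number $m_a$ that really were. Each excess tick is caused by an error at a coarser level. The extra cost at all finer levels together is at most half of the cost already charged to that error.

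#### 4.1.3 Bounding Total Regret

**Lemma 4.5.** *There is a universal constant $c_1\ge1$ such that, with probability at least $1-1/T$, the hypothesis of Lemma 4.4 holds with*
$$g_a(\tau)=c_1\Lambda\lambda^2\left[\frac{\kappa S}{\varepsilon_j^2}\Big(1+\frac{\tau}{\beta(\tau)}\Big)+\frac{\sqrt{\kappa S\tau}}{\varepsilon_j}\right],\qquad S=1+\frac{V(\mu)}{\varepsilon_j}.$$

Level $j$ updates $\mathcal O(S)$ times, including the updates that follow restarts. The first term accounts for the time needed to complete the corresponding probes. The second balances the wait for a probe against the number of probes. Substituting $g_a$ into Lemma 4.4 gives Theorem 4.1.

## 5 Lower Bound

**Theorem 5.1.** *Let $V\ge1$, let $M$ be a profile, and let $\beta:[T]\to(0,\infty)$. Suppose that for each $m\in[T]$ there is an interval of $m$ rounds in which, on every instance, algorithm $\mathcal A$ makes at most $\beta(m)$ queries in expectation. Then*
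$$\sup_{\mu\in\mathcal V(V,M)}\mathcal R_T(\mathcal A,\mu)\ge10^{-5}\,\Phi_\beta(V,M).$$
*The algorithm may depend on $V$ and $M$.*

The hard instances put all their close rounds in one interval and hide brief improvements of inferior arms inside it. Finding these improvements takes both queries and plays of inferior arms, so a single construction yields all terms of $\phi$. The proof is in Appendix C.

Let $\mathcal R^*_C(V,M)$ be the minimax regret of $C$-paced algorithms on $\mathcal V(V,M)$. Applying Theorem 5.1 to the intervals $[1,m]$, together with Theorem 4.1, gives the following.

**Corollary 5.2.** *Let $V\ge1$ and let $M$ be a profile. The minimax regret of algorithms obeying a cap $\beta$ is $\tilde\Theta(\Phi_\beta(V,M))$. For $2\Lambda\le C\le B$, we have $\mathcal R^*_C(V,M)=\tilde\Theta(\Phi_{\beta_C}(V,M))$. TierQue attains both rates.*

**Remark 5.3.** Saving does not improve the minimax rate, since algorithms constrained only on initial intervals do no better than those constrained on every window.

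Uneven schedules drawn in advance do not help either. Suppose the query times are chosen before the first round, possibly at random. Among $\lfloor T/m\rfloor$ disjoint intervals of length $m$, one receives at most $2mB/T$ queries in expectation. Theorem 5.1 then gives the paced lower bound up to a constant, however adaptively the arms are chosen.

## 6 The Price of Pacing

In this section, $V\ge1$ and $\max\{KV,2\Lambda\}\le B\le T$. Write $x=KV/B$ and $y=KV/T$. We call the case $C=2\Lambda$ *paced* and the case $C=B$ *freely timed*.

**Theorem 6.1.** *With the supremum taken over all profiles,*
$$\sup_M\frac{\mathcal R^*_{2\Lambda}(V,M)}{\mathcal R^*_B(V,M)}=\tilde\Theta(\Pi),\qquad \Pi=\min\big\{x^{-2/5},\ x^{1/5}y^{-3/10},\ (x/y)^{1/2}\big\}.$$

The three expressions take over in order as $B$ grows, with transitions at $B=\sqrt{KVT}$ and $B=(KV)^{1/3}T^{2/3}$. At the first transition, $\Pi$ reaches its maximum $(T/(KV))^{1/5}$.

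For intermediate values of $C$, consider the margin profile $M_\alpha(\varepsilon,\kappa)=\lfloor(4\varepsilon)^\alpha T\rfloor$. It says that the two best arms are within $\varepsilon$ of each other in at most a $(4\varepsilon)^\alpha$ fraction of the rounds. Mean curves that cross transversally produce the scaling $\alpha=1$.

**Theorem 6.2.** *For $\alpha\in[0,2]$ and $2\Lambda\le C\le B$,*
$$\frac{\mathcal R^*_C(V,M_\alpha)}{T}=\tilde\Theta\left(\min\Big\{x^{\frac{1+\alpha}{3+\alpha}},\ \Big(\frac{KV}{C}\Big)^{\frac{1+\alpha}3}\Big\}+y^{\frac{1+\alpha}{3+\alpha}}+\sqrt y\right).$$

Borrowing therefore leaves the rate unchanged until $C$ reaches $KV\,(B/(KV))^{3/(3+\alpha)}$.

As an example, take $\alpha=1$, $K,V=\Theta(1)$ and $B=T^{3/4}$. The worst-case guarantee is $T^{3/4}$, and the best paced algorithm achieves $T^{5/8}$. Freely timed queries achieve $T^{1/2}$, which is optimal even with feedback in every round. A paced algorithm reaches that rate only when $B=\tilde\Omega(T)$. Both theorems are proved in Appendix D.

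## Limitations and Future Work

Our upper and lower bounds differ by a factor $\mathcal O(\log^4T\log^2K)$, and the algorithm needs a cap that permits bursts of $2\Lambda$ queries. The lower bound assumes $V\ge1$. Optimality is minimax over each class $\mathcal V(V,M)$, so further structure, such as smoothness, may permit smaller regret. Exact ties count as close rounds. Finally, the upper bound uses the fact that the means are fixed in advance. A natural next problem is contextual bandits, where the learner must also choose which contexts deserve a query.

## References

[1] S. Li and J. Li. Constrained feedback learning for non-stationary multi-armed bandits. NeurIPS, 2025. arXiv:2509.15073.

[2] O. Besbes, Y. Gur, and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.

[3] P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.

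[4] Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. COLT, 2019.

[5] C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.

[6] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.

[7] Y. Efroni, N. Merlis, A. Saha, and S. Mannor. Confidence-budget matching for sequential budgeted learning. ICML, 2021.

[8] N. Merlis, Y. Efroni, and S. Mannor. Query-reward tradeoffs in multi-armed bandits. arXiv preprint, 2021.

[9] R. Krishnamurthy and A. Gopalan. On slowly-varying non-stationary bandits. arXiv:2110.12916, 2021.

[10] J. Suk. Adaptive smooth non-stationary bandits. arXiv:2407.08654, 2024.

[11] J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. COLT, 2022.

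[12] C.-Y. Wei, Y.-T. Hong, and C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. NeurIPS, 2016.

[13] X. Zhang. Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs. arXiv:2610.26116, 2026.

[14] A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.

[15] E. Mammen and A. Tsybakov. Smooth discrimination analysis. Annals of Statistics, 1999.

[16] R. Castro and R. Nowak. Minimax bounds for active learning. IEEE Trans. Inf. Theory, 2008.

[17] A. Locatelli, A. Carpentier, and S. Kpotufe. Adaptivity to noise parameters in nonparametric active learning. COLT, 2017.

[18] T. Banerjee and V. Veeravalli. Data-efficient quickest change detection with on-off observation control. Sequential Analysis, 2012.

[19] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

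[20] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

[21] R. Cruz. A calculus for network delay, Part I. IEEE Trans. Inf. Theory, 1991.

## Appendix A: Related Work

**Learning with constrained feedback.** Query budgets have been studied in label-efficient prediction [6] and in stationary bandits [7, 8]. The closest work is [1], which introduces our model and studies its worst-case rate. Our definition of pacing formalizes the spending target of HyQue. Since HyQue issues its queries in batches, we do not claim that it is $C$-paced for a particular $C$.

**Non-stationary bandits beyond the worst case.** Krishnamurthy and Gopalan [9] give gap-dependent bounds for two arms with a known per-round drift limit. Suk [10] gives prior-free gap-dependent bounds for environments without a significant shift in the sense of [11]. Wei, Hong and Lu [12] and Zhang [13] refine the minimax rate using reward variance, and a monitoring cost of order $\sqrt{KVT}$ already appears in that line of work. All of these papers assume feedback in every round.

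**Adaptive sampling.** Margin conditions originate in [15], and active learning benefits from them by concentrating labels near the decision boundary [16, 17]. There the learner can return to a difficult region, whereas ours sees each round once and pays for exploration. Skipping observations when a change looks unlikely is studied in quickest change detection [18].

**Borrowed techniques.** Nested candidate sets come from elimination algorithms [19, 20], and the probe probability follows [3]. Caps are the arrival curves of network calculus [21]. The lower bound combines the independent batches of [2] with the hidden improvement of [14]. We add the account clocks and the charging argument of Lemma 4.4, which together make the bound adapt to the profile under any cap.

## Appendix B: Proof of Theorem 4.1

In this appendix, $V=V(\mu)$.

### B.1 Total Used Queries (Proof of Lemma 4.3)

The function $f$ is non-increasing and at most one. Hence the clock values $s+1,\dots,s+\ell$ contain exactly $\lfloor F(s+\ell)\rfloor-\lfloor F(s)\rfloor$ slots, and this number is at most $1+F(\ell)$. Moreover,
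$$F(\ell)\le\frac{\beta(\ell)}{2\Lambda\lambda}\sum_{i\le\ell}\frac1i\le\frac{\beta(\ell)}{2\Lambda}.$$
Each account ticks at most once per round. Summing over the accounts, any $\ell$ consecutive rounds contain at most $\Lambda+\beta(\ell)/2\le\beta(\ell)$ queries. ∎

### B.2 Regret Decomposition (Proof of Lemma 4.4)

**Step 1: Accurate levels give good candidates.** Suppose that levels $1,\dots,j-1$ tick in round $t$ and none of these ticks is bad. We claim that
$$A_j\text{ contains an optimal arm, and }\ \mu_t^*-\mu_t^k\le8\varepsilon_j\ \text{ for all }k\in A_j.\tag{1}$$
This is immediate for $j=1$. Suppose $A_i$ contains an optimal arm $k^*$ and level $i$ is accurate. Then
$$r_i^{k^*}\ge\mu_t^*-\varepsilon_i\ge\max_{k\in A_i}r_i^k-2\varepsilon_i,$$
so $k^*\in A_{i+1}$. Every $k\in A_{i+1}$ satisfies
$$\mu_t^k\ge r_i^k-\varepsilon_i\ge r_i^{k^*}-3\varepsilon_i\ge\mu_t^*-4\varepsilon_i.$$
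Since $4\varepsilon_i=8\varepsilon_{i+1}$, induction proves (1).

**Step 2: Charging rounds.** Charge each round that has a bad tick to the account of its first bad tick. Let $Z_a$ be the number of rounds charged to $a$, and let $Z_j$ be the total over the accounts of level $j$. In a round charged to level $j$, the played arm lies in $A_j$. By (1), its regret is at most $8\varepsilon_j$.

In an uncharged round, every monitor ticks and is accurate. Level $d$ always has a blank reference, so in such a round it is not a monitor. Hence $|A_d|=1$ or $d=J+1$. By (1), the regret is then zero or at most $8\varepsilon_{J+1}\le4/T$. The total regret is therefore at most $4+8X$, where $X=\sum_j\varepsilon_jZ_j$.

**Step 3: Removing the excess ticks.** For $a=(j,\kappa)$, let $Y_a$ count the ticks of $a$ in rounds charged to a level $i<j$. At every other tick of $a$, statement (1) holds and $|A_j|\ge\kappa$, so the round is counted in $m_a$. Consequently,
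$$Z_a\le m_a,\qquad \tau_a\le m_a+Y_a,\qquad \sum_{a\text{ of level }j}Y_a\le\sum_{i<j}Z_i.$$
If $m_a=0$ or $\tau_a=0$, then $Z_a=0$. Otherwise we claim that
$$Z_a\le2\min\{m_a,g_a(m_a)\}+Y_a/2.$$
If $g_a(m_a)>m_a/2$, this follows from $Z_a\le m_a$. If $g_a(m_a)\le m_a/2$, the two monotonicity assumptions give
$$Z_a\le g_a(\tau_a)\le g_a(m_a)\max\{1,\tau_a/m_a\}\le g_a(m_a)+Y_a/2.$$

Let $\Sigma$ be the sum over accounts in the statement of the lemma. Since $\sum_{j>i}\varepsilon_j\le\varepsilon_i$,
$$X\le2\Sigma+\frac12\sum_iZ_i\sum_{j>i}\varepsilon_j\le2\Sigma+\frac X2.$$
Thus $X\le4\Sigma$, and the regret is at most $4+32\Sigma$. ∎

### B.3 Counting Bad Ticks (Proof of Lemma 4.5)

Draw the whole reward table $(R_t^k)$ in advance. Independently, draw one uniform random variable for each round and level, to serve as the coin in line 2 of Algorithm 1.

**Step 1: Concentration.** Fix a level $j$ and an arm $k$. List the values $R_t^k-\mu_t^k$ at the successive level-$j$ queries of $k$, and pad the list with zeros. Each query is decided before its reward is seen. The list is therefore a martingale difference sequence, and each term conditionally lies in an interval of length one.

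By the Azuma–Hoeffding inequality, a given run of $n_j$ consecutive terms has an average exceeding $\varepsilon_j/8$ in absolute value with probability at most $2e^{-n_j\varepsilon_j^2/32}\le2e^{-\lambda}$. Let $E_1$ be the event that this happens for no level, arm and starting index in $[T]$. Then $\Pr(E_1^c)\le2T^3e^{-\lambda}$.

For each $j$, greedily partition $[T]$ into intervals of internal variation at most $\varepsilon_j/8$, called *segments*. Each segment except the last, together with the step that follows it, has variation greater than $\varepsilon_j/8$. So the number of boundaries between segments is $D_j\le8V/\varepsilon_j$.

A level-$j$ probe is *clean* if it is completed and all its ticks lie in one segment. On $E_1$, a clean probe satisfies
$$|\hat\mu^k-\mu_t^k|\le\varepsilon_j/4\quad\text{for all }k\in A_j\text{ and all }t\text{ in its segment}.\tag{2}$$
The reference does not change during a probe. If a clean probe has an inaccurate tick, then either the reference is blank or, by (2), it differs from $\hat\mu$ by more than $3\varepsilon_j/4$ in some coordinate. Hence, on $E_1$,
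$$\text{a clean probe that contains an inaccurate tick ends in an update.}\tag{3}$$

**Step 2: The number of updates.** Work on $E_1$. Let $U_j$ be the total number of updates at level $j$, and set $U_0=1$. At most $U_{j-1}$ monitors are ever created at level $j$. Their lifetimes are disjoint intervals, and each keeps the same set and account throughout its life. A *piece* is a nonempty intersection of a lifetime with a segment. There are at most $U_{j-1}+D_j$ pieces.

Each piece contains at most one update made by a clean probe. Otherwise, consider the first such update and the next update at that level. Both are made by clean probes in the same piece. By (2), their estimates differ by at most $\varepsilon_j/2$, which contradicts the update rule.

Level-$j$ probes occupy disjoint time intervals, so at most $D_j$ of them cross a boundary. It follows that $U_j\le U_{j-1}+2D_j$, and therefore
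$$U_j\le1+32V/\varepsilon_j.$$

Now fix an account $a=(j,\kappa)$ with $\tau=\tau_a\ge1$. Write $\varepsilon=\varepsilon_j$ and $S=1+V/\varepsilon$. The bounds above imply the following.

- We have $U_j\le32S$, and $u_a\le1+U_j\le32S$ at all times.
- Level $j$ has at most $U_{j-1}+D_j\le24S$ pieces.
- Level $j$ has at most $U_{j-1}+D_j\le24S$ probes that are not clean, because each monitor leaves at most one probe unfinished.

**Step 3: The duration of a probe.** Let
$$L=\Big\lceil\frac{2\kappa n_j}{f(\tau)}\Big\rceil\le\frac{99\lambda\kappa}{\varepsilon^2}\Big(1+\frac{2\Lambda\lambda\tau}{\beta(\tau)}\Big).$$
Any $L$ consecutive ticks of $a$ contain at least $2\kappa n_j>|A_j|n_j$ slots. Thus every probe of $a$ has at most $L$ ticks.

Call a tick of $a$ *early* if at least $L-1$ further ticks of $a$ follow it in the same piece, and *late* otherwise. A probe opened at an early tick is clean.

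On $E_1$ there are at most $24SL$ late ticks. By (3), a probe with an inaccurate tick either is not clean or ends in an update. So at most $56SL$ inaccurate ticks belong to probes.

**Step 4: Query ticks.** Let $P_a$ be the number of probes opened by $a$, and let $p_a$ be the sum of the probabilities of all its coin tosses. As these quantities accumulate, $\exp(P_a-(e-1)p_a)$ is a supermartingale. By Markov's inequality, the event $E_2$ that $P_a\le\lambda+2p_a$ for all accounts fails with probability at most $\Lambda e^{-\lambda}$.

On $E_1\cap E_2$,
$$P_a\le\lambda+2\sum_{s\le\tau}\varepsilon\sqrt{\frac{32S}{\kappa s}}\le\lambda+23\,\varepsilon\sqrt{S\tau/\kappa}.$$
Each probe makes at most $2\kappa n_j\le66\lambda\kappa/\varepsilon^2$ queries. The number of query ticks of $a$ is therefore at most
$$66\lambda^2\kappa/\varepsilon^2+1518\,\lambda\sqrt{\kappa S\tau}/\varepsilon.$$

**Step 5: Waiting for a probe.** It remains to count the early inaccurate ticks that belong to no probe. A *$u$-trial* is an early inaccurate tick of $a$ that starts with $u_a=u$ and with no open probe. It *succeeds* if its coin opens a probe. The remaining ticks are exactly the failed trials.

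Whether a tick is early depends on later rounds, so we must condition with care. Let $\mathcal G$ be the $\sigma$-field generated by the reward table and all coins of levels $i<j$. Those levels evolve without using anything from level $j$ or beyond. They alone determine when level $j$ is created or discarded, what its set is, and in which rounds it ticks. Hence the ticks of $a$, the pieces, $\tau$, $L$ and the set of early ticks are all $\mathcal G$-measurable.

The coins of level $j$ are independent of $\mathcal G$. Given $\mathcal G$, whether round $t$ is a $u$-trial is determined by the level-$j$ coins of earlier rounds. Each $u$-trial therefore succeeds with conditional probability at least
$$q_u=\min\{1,\ \varepsilon\sqrt{u/(\kappa\tau)}\}.$$
The probability that the first $\lceil\lambda/q_u\rceil$ of the $u$-trials exist and all fail is at most $e^{-\lambda}$. Let $E_3$ be the event that this happens for no account and no $u\le T$. Then $\Pr(E_3^c)\le\Lambda Te^{-\lambda}$.

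On $E_1$, a successful $u$-trial opens a clean probe with an inaccurate tick. By (3), that probe increases $u_a$, so no further $u$-trial occurs. On $E_1\cap E_3$, the number of failed $u$-trials is thus at most $\lambda/q_u$, and it is zero if $q_u=1$. The total number of failed trials is at most
$$\sum_{u\le32S}\frac\lambda\varepsilon\sqrt{\frac{\kappa\tau}u}\le\frac{12\lambda\sqrt{\kappa S\tau}}\varepsilon.$$

**Step 6: Summation.** Every bad tick is a late tick, an inaccurate tick in a probe, a query tick, or a failed trial. Adding the bounds from Steps 3–5 gives $g_a(\tau)$ for a universal $c_1$.

Since $\Lambda\le T^2$, the events $E_1,E_2,E_3$ hold together with probability at least $1-4T^3e^{-\lambda}\ge1-1/T$. Finally, both $\beta(\tau)$ and $\tau/\beta(\tau)$ are non-decreasing. So $g_a$ is non-decreasing and $g_a(\tau)/\tau$ is non-increasing. ∎

### B.4 Total Regret

Fix $a=(j,\kappa)$ with $m=m_a\ge1$, and write $\varepsilon=\varepsilon_j$ and $S=S_\varepsilon$. Then
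$$\varepsilon\min\{m,g_a(m)\}\le c_1\Lambda\lambda^2\min\Big\{\varepsilon m,\ \frac{\kappa S}\varepsilon+\frac{\kappa Sm}{\varepsilon\beta(m)}+\sqrt{\kappa Sm}\Big\}\le2c_1\Lambda\lambda^2\,\phi(\varepsilon,\kappa,m).$$
The last step is immediate if $\kappa S/\varepsilon\le\sqrt{\kappa Sm}$. Otherwise $\varepsilon m<\sqrt{\kappa Sm}$, and then $\phi=\varepsilon m$.

The number $\varepsilon'=\min\{8\varepsilon,1/4\}$ lies in $[\varepsilon/2,8\varepsilon]$, and $m=M_\mu(\varepsilon',\kappa)$. Hence
$$\phi(\varepsilon,\kappa,m)\le64\,\phi(\varepsilon',\kappa,m)\le64\,\Phi_\beta(V,M_\mu).$$
Summing over the $\Lambda$ accounts in Lemma 4.4 proves the high-probability bound. The failure event adds at most one to the expectation. The additive constants are absorbed because $\Phi_\beta\ge1/2$. ∎

## Appendix C: Proof of Theorem 5.1

Let $\bar{\mathcal R}$ be the supremum in the theorem. Fix $\varepsilon$ and $\kappa$ with $m=M(\varepsilon,\kappa)\ge1$, and let $I$ be the interval of length $m$ from the hypothesis. We show that $\bar{\mathcal R}\ge10^{-5}\phi(\varepsilon,\kappa,m)$. We may assume $\bar{\mathcal R}<\varepsilon m/16$, since otherwise the claim holds.

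**Step 1: Constructing the instances.** Set
$$b=\min\{\beta(m),\ \bar{\mathcal R}/\varepsilon\},\qquad P=\frac{64\varepsilon^2b}{\kappa-1},$$
$$n=\min\big\{m,\ \max\{1,\lfloor V/(8\varepsilon)\rfloor\}\big\},\qquad w=\max\{1,\lceil P/n\rceil\}.$$
Then $P\le64\varepsilon\bar{\mathcal R}<m/4$, and $P\le nw\le\max\{n,2P\}\le m$. Put $h=\lfloor m/(nw)\rfloor$, so that $h\ge m/(2nw)$.

Divide the first $nwh$ rounds of $I$ into $n$ batches, each made of $w$ windows of length $h$. All rewards are Bernoulli, with the following base means.

- Arm 1 always has mean $1/2$.
- Arms $2,\dots,\kappa$ have mean $1/2-\varepsilon$ inside the batches.
- All other means are $1/4$.

A *cell* is a window together with an arm in $\{2,\dots,\kappa\}$. Each batch has $N=(\kappa-1)w$ cells. Independently for each batch, with probability $1/2$ we leave the base means unchanged. Otherwise we choose one of its cells uniformly and raise the mean in that cell to $1/2+\varepsilon$.

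Every resulting instance has variation at most $2(1/4-\varepsilon)+4\varepsilon n$. This is at most $1$ when $n=1$, and at most $1/2+V/2$ when $n\ge2$. In both cases it is at most $V$.

For $\varepsilon'<1/4$, the count $M_\mu(\varepsilon',\kappa')$ vanishes unless $\varepsilon'\ge\varepsilon$ and $\kappa'\le\kappa$. In that case it is at most $m\le M(\varepsilon',\kappa')$. So all these instances belong to $\mathcal V(V,M)$.

**Step 2: Analysis of one batch.** Fix batch $i$, and consider the joint law of the history and the configurations of the other batches. Write $\mathbb P_0$ for this law when batch $i$ is unchanged, and $\mathbb P_\sigma$ when its cell $\sigma$ is raised.

Let $X_\sigma$ be the number of plays in cell $\sigma$, and let $Q_\sigma\le X_\sigma$ be the number of those plays that are queried. Put
$$\xi_i=\sum_\sigma\mathbb E_0X_\sigma,\qquad \eta_i=\sum_\sigma\mathbb E_0Q_\sigma\le\xi_i.$$
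Only queried rewards enter the history, so the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\sigma)=\mathbb E_0[Q_\sigma]\cdot2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2\,\mathbb E_0Q_\sigma.$$
Since $0\le X_\sigma\le h$, Pinsker's inequality yields
$$\mathbb E_\sigma X_\sigma\le\mathbb E_0X_\sigma+h\sqrt{8\varepsilon^2\,\mathbb E_0Q_\sigma}.$$

Under $\mathbb P_0$, each play in a cell of this batch costs $\varepsilon$. Under $\mathbb P_\sigma$, the regret in the batch is at least $\varepsilon(h-X_\sigma)$. Let $\mathcal R_i$ be the expected regret in batch $i$ on the random instance. Then $\mathcal R_i\ge\varepsilon\xi_i/2$. Averaging over the cells and using Jensen's inequality also gives
$$\mathcal R_i\ge\frac\varepsilon2\xi_i+\frac\varepsilon2\Big(h-\frac{\xi_i}N-h\sqrt{\frac{8\varepsilon^2\eta_i}N}\Big)\ge\frac{\varepsilon h}2\Big(1-\sqrt{\frac{8\varepsilon^2\eta_i}N}\Big).\tag{4}$$

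**Step 3: Summing over the batches.** Each batch is unchanged with probability $1/2$, so the query constraint gives $\sum_i\eta_i\le2\beta(m)$. The inequality $\mathcal R_i\ge\varepsilon\xi_i/2$ gives $\sum_i\eta_i\le2\bar{\mathcal R}/\varepsilon$. Thus $\sum_i\eta_i\le2b$.

We also have $nN\ge(\kappa-1)P=64\varepsilon^2b$. Summing (4) and applying Jensen's inequality again,
$$\bar{\mathcal R}\ge\frac{\varepsilon hn}2\Big(1-\sqrt{\frac{16\varepsilon^2b}{nN}}\Big)\ge\frac{\varepsilon hn}4\ge\frac{\varepsilon m}{8w}.$$

Because $\bar{\mathcal R}<\varepsilon m/16$, we must have $w>2$. Hence $n<P<m$ and $w\le2P/n$. Since $n<m$, the definition of $n$ gives $n\ge V/(16\varepsilon)$. As $V/\varepsilon\ge4$, this is at least $S_\varepsilon/20$. Therefore
$$\bar{\mathcal R}\ge\frac{\varepsilon mn}{16P}=\frac{(\kappa-1)mn}{1024\,\varepsilon b}\ge c_0\frac{\kappa S_\varepsilon m}{\varepsilon b},\qquad c_0=\frac1{40960}.$$
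Using $b\le\beta(m)$ gives $\bar{\mathcal R}\ge c_0\kappa S_\varepsilon m/(\varepsilon\beta(m))$. Using $b\le\bar{\mathcal R}/\varepsilon$ gives $\bar{\mathcal R}\ge\sqrt{c_0\kappa S_\varepsilon m}$. The average of these two bounds is at least $(c_0/2)\,\phi(\varepsilon,\kappa,m)$, and $c_0/2>10^{-5}$. ∎

## Appendix D: Proofs of Theorems 6.1 and 6.2

Write $z=M(\varepsilon,\kappa)/T$, $\theta=\kappa/K$ and $x_C=KV/C$. Since $V\ge1$, we have $S_\varepsilon\asymp V/\varepsilon$. Also, $\beta_C(zT)\asymp\max\{C,zB\}$. Corollary 5.2 therefore gives $\mathcal R^*_C=\tilde\Theta(T\Psi_C)$, where
$$\Psi_C=\sup_{\varepsilon,\kappa}\psi_C,\qquad \psi_C=\min\Big\{\varepsilon z,\ \frac{\theta\min\{x,\,x_Cz\}}{\varepsilon^2}+\sqrt{\frac{\theta yz}\varepsilon}\Big\}.\tag{5}$$
For $C=B$, the inner minimum equals $xz$.

Recall that $y\le x\le1$, and put $\rho=\max\{x,\sqrt y\}$. Taking $(\varepsilon,\kappa)=(1/4,K)$ shows that $\Psi_C\ge\rho/4$ for every profile and every $C\le B$.

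### D.1 Proof of Theorem 6.1

In this notation, $\Pi=\min\{x^{1/5}\rho^{-3/5},\ \sqrt{x/y}\}$. Since $\rho\le\sqrt x$, we have $\Pi\ge1$.

**Step 1: No profile gives a larger ratio.** Fix a profile and a pair $(\varepsilon,\kappa)$. Let
$$v_1=\varepsilon z,\qquad v_2=\theta x/\varepsilon^2,\qquad v=\min\{v_1,v_2\}.$$
If $v_1\le\Psi_B$, then $\psi_C\le\Psi_B$. Otherwise the minimum defining $\psi_B$ is attained by its second argument, so
$$\Psi_B\ge v_2z+\sqrt{\theta yz/\varepsilon}.$$
In particular, $\psi_C\le v+\Psi_B$. Using $1/\varepsilon\ge\sqrt{v_2/x}$, we obtain
$$v_2z=\frac{v_1v_2}\varepsilon\ge\frac{v^{5/2}}{\sqrt x},\qquad \sqrt{\frac{\theta yz}\varepsilon}=\sqrt{\frac{v_1v_2\,y}x}\ge v\sqrt{\frac yx}.$$
Consequently,
$$\frac v{\Psi_B}\le\min\big\{x^{1/5}\Psi_B^{-3/5},\ \sqrt{x/y}\big\}\le4\Pi.$$
In both cases $\psi_C\le5\Pi\,\Psi_B$. Hence $\Psi_C\le5\Pi\,\Psi_B$.

**Step 2: A profile that attains the ratio.** Set
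$$\varepsilon_0=\tfrac14(x^2/\rho)^{1/5},\qquad z_0=x^{-1/5}\rho^{3/5},\qquad v_0=x^{1/5}\rho^{2/5}.$$
Then $\varepsilon_0\le1/4$ and $x\le z_0\le1$. Direct calculation gives
$$\varepsilon_0z_0=v_0/4,\qquad x/\varepsilon_0^2=16v_0,\qquad v_0z_0=\rho.$$
Let $m=\lceil z_0T\rceil$. Since $z_0T\ge z_0B\ge KV\ge1$, we have $z_0\le m/T\le2z_0$. Define a profile by
$$M(\varepsilon,\kappa)=\begin{cases}0,&\varepsilon<\varepsilon_0,\\ m,&\varepsilon_0\le\varepsilon<1/4,\\ T,&\varepsilon=1/4.\end{cases}$$

At $(\varepsilon_0,K)$ we have $z\ge z_0$, so $x_Cz=xzB/C\ge x/C$. Thus $\Psi_C\ge v_0/(4C)$. On the other hand, bounding $\psi_B$ by the second argument in (5) gives
$$\Psi_B\le\max\Big\{16x+2\sqrt y,\ \ \frac{2xz_0}{\varepsilon_0^2}+\sqrt{\frac{2yz_0}{\varepsilon_0}}\Big\}\le32\rho+3v_0\sqrt{y/x}\le\frac{35v_0}\Pi.$$
For $C=2\Lambda$, it follows that $\Psi_C/\Psi_B\ge\Pi/(280\Lambda)$. ∎

### D.2 Proof of Theorem 6.2

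The profile $M_\alpha$ does not depend on $\kappa$, so we may take $\theta=1$ in (5). We may also replace $z$ by $\varepsilon^\alpha$, at the cost of a constant factor. Indeed, $z\asymp\varepsilon^\alpha$ whenever $(4\varepsilon)^\alpha T\ge1$. For all other $\varepsilon$, both versions of $\psi_C$ are at most $1/T\le4\Psi_C$.

For non-negative numbers, $\min\{p,q+q'\}\asymp\min\{p,q\}+\min\{p,q'\}$. Hence
$$\Psi_C\asymp\sup_{\varepsilon\le1/4}\min\big\{\varepsilon^{1+\alpha},\ x\varepsilon^{-2},\ x_C\varepsilon^{\alpha-2}\big\}+\sup_{\varepsilon\le1/4}\min\big\{\varepsilon^{1+\alpha},\ \sqrt{y\varepsilon^{\alpha-1}}\big\}.$$

In the first supremum, $\varepsilon^{1+\alpha}$ is increasing, and the other two terms are non-increasing because $\alpha\le2$. The increasing term meets their minimum at
$$\varepsilon_*=\min\{x^{1/(3+\alpha)},\ x_C^{1/3}\}\le1.$$
So this supremum is at most $\varepsilon_*^{1+\alpha}$, and the choice $\varepsilon=\varepsilon_*/4$ attains that value up to a constant.

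For $\alpha\le1$, the same argument shows that the second supremum has order $y^{(1+\alpha)/(3+\alpha)}$, which is at least $\sqrt y$. For $\alpha>1$, both of its terms increase with $\varepsilon$. It is then attained at $\varepsilon=1/4$ and has order $\sqrt y$, which is at least $y^{(1+\alpha)/(3+\alpha)}$. In both cases its order is $y^{(1+\alpha)/(3+\alpha)}+\sqrt y$. Adding the two suprema proves the theorem. ∎
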